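# On the convergence of discrete adjoints for conservation laws: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019) proved that adjoint schemes for a scalar conservation law with strongly convex flux converge to the reversible solution once the end data are corrected in a layer of width $r(h)$ around each shock. We give a short proof in their setting. The initial data are one-sided Lipschitz, and finitely many shocks are observed and located to within $O(h^{1/2})$. The discrete state obeys the standard error estimates, and the adjoint scheme is monotone, with bounded, consistent, one-sided Lipschitz coefficients. The proof consists of one second moment estimate and Chebyshev's inequality, and it uses no compactness or diagonal argument. It also removes one of the two original sign conditions and gives an explicit criterion for $r(h)$.

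**Keywords:** conservation laws, discrete adjoint, reversible solution, generalized characteristics, monotone schemes

## 1. Introduction

Let $y$ be the entropy solution of

$$y_t+f(y)_x=0\quad\text{in }(0,\bar t)\times\mathbb R,\qquad y(0,\cdot)=u. \tag{1}$$

Here $f\in C^2(\mathbb R)$ with $\inf f''>0$, and the control $u$ has bounded variation, with $u_x$ bounded above. We are interested in objectives

$$J(y)=\int_{\mathbb R}\gamma(x)\,\psi(y(\bar t,x),y_d(x))\,dx, \tag{2}$$

where $\gamma\in C^1_c(\mathbb R)$, $\psi\in C^{1,1}_{loc}(\mathbb R^2)$, and $y_d$ is $C^1$. We assume that $y(\bar t,\cdot)$ has finitely many discontinuities $\bar x_1<\dots<\bar x_L$ in $\operatorname{supp}\gamma$.

For piecewise $C^1$ controls and nondegenerate shocks, the gradient of $u\mapsto J(y)$ is $p(0,\cdot)$, see Ulbrich (2002, 2003). The adjoint state $p$ is the reversible solution of

$$p_t+a\,p_x=0,\qquad p(\bar t,\cdot)=p^{\bar t}, \tag{3}$$

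with $a=f'(y)$ and, writing $[\,\cdot\,]$ for the jump,

$$p^{\bar t}(x)=\begin{cases}\gamma(x)\,\psi_y(y(\bar t,x),y_d(x)), & x\notin\{\bar x_1,\dots,\bar x_L\},\\[1mm] \gamma(x)\,\dfrac{[\psi(y(\bar t,x),y_d(x))]}{[y(\bar t,x)]}, & x\in\{\bar x_1,\dots,\bar x_L\}.\end{cases} \tag{4}$$

The single value $p^{\bar t}(\bar x_l)$ determines $p$ on all characteristics that enter the shock. The exact discrete adjoint of a scheme with sharp shock profiles can miss this value. Giles and Ulbrich (2010) recover it by increasing the numerical viscosity. Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019), cited below as SSUM, instead correct the discrete end data near the shocks. Their Theorem 7 states that the corrected adjoint converges for a suitable layer width $r(h)$. Boundary controls and source terms are treated by Schäfer Aguilar and Ulbrich (preprint).

The proof in SSUM, which is the only one known to us, has two stages. For Lipschitz end data it follows Gosse and James (2000): it establishes uniform and Lipschitz bounds, extracts a convergent subsequence, passes to the limit in the equation, and identifies the limit by a monotone splitting. The data (4) are then reached by regularization, a stability theorem and a diagonal choice of $r(h)$.

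We argue directly. The exact adjoint is the value of the end data at the endpoint of a characteristic, and the discrete adjoint is a weighted average of the discrete end data. We show that the weights concentrate at that endpoint, on a scale $\varepsilon_h\to0$. Any shrinking layer much wider than $\varepsilon_h$ then transports the correct value.

The idea of reading the weights as the law of a random characteristic comes from Delarue and Lagoutière (2011). Delarue, Lagoutière and Vauchelet (2017) used it to prove moment estimates for one-sided Lipschitz velocities, and their 2020 paper has a deterministic formulation. The 2017 estimate concerns schemes that sample the exact velocity, whereas our coefficients come from a numerical state and converge only in $L^1_{loc}$. The step that closes this gap is inequality (16) below. It leads to a discrete, one-dimensional counterpart of the $L^1$ stability estimate for flows of Bianchini and Gloyer (2011). We use none of these results, and no lemma of SSUM.

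Section 2 recalls reversible solutions. Section 3 contains the moment estimate and the convergence theorem. Section 4 derives explicit layer widths for standard schemes.

## 2. Continuous problem

By the maximum principle and the estimate of Oleinik (1963), the coefficient $a=f'(y)$ is bounded and satisfies the one-sided Lipschitz condition

$$a_x(t,\cdot)\le\alpha(t),\qquad 0\le\alpha\in L^1(0,\bar t). \tag{5}$$

Until the end of Section 3.2, $a$ may be any bounded function with this property. We use the classical existence theorem for generalized characteristics.

**Proposition 1** *For each $z\in\mathbb R$ there is a unique Lipschitz curve $\xi=X(\cdot,z)$ with $\xi(0)=z$ and*

$$a(s,\xi(s)+)\le\xi'(s)\le a(s,\xi(s)-)\quad\text{for a.a. }s\in(0,\bar t). \tag{6}$$

*Each map $X(t,\cdot):\mathbb R\to\mathbb R$ is nondecreasing, onto, and Lipschitz with constant $e^{\|\alpha\|_1}$.*

**Proof** See Filippov (1960), or the statements in Delarue, Lagoutière and Vauchelet (2017), Theorem 2.2 and Lemma 2.3. Monotonicity follows from forward uniqueness, and surjectivity from $|X(t,z)-z|\le t\|a\|_\infty$. □

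Conditions (5) and (6) give

$$(x-\xi(s))\,\big(a(s,x)-\xi'(s)\big)\le\alpha(s)\,(x-\xi(s))^2\quad\text{for a.a. }(s,x). \tag{7}$$

**Definition 1** *For Lipschitz end data, a solution of (3) is reversible if it is the difference of two Lipschitz solutions of $q_t+aq_x=0$ that are nondecreasing in $x$. Suppose that $p^{\bar t}$ is the pointwise limit of Lipschitz data bounded in $L^\infty\cap W^{1,1}_{loc}$. Its reversible solution is then the pointwise limit of their reversible solutions.*

These solutions exist and are unique, see Bouchut and James (1998) and Ulbrich (2003). The data (4) are admissible, as one sees by piecewise linear interpolation with the $\bar x_l$ among the nodes. The following formula is known from the same papers, and we include a proof for completeness.

**Proposition 2** *The reversible solution satisfies*

$$p(t,X(t,z))=p^{\bar t}(X(\bar t,z))\quad\text{for all }t\in[0,\bar t],\ z\in\mathbb R. \tag{8}$$

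**Proof** The formula is preserved by differences and pointwise limits. So it suffices to show that a Lipschitz solution $q$ with $q_x\ge0$ is constant along $\xi=X(\cdot,z)$. By Fubini's theorem, for a.a. $(s,\delta)$,

$$\frac{d}{ds}\,q(s,\xi(s)+\delta)=\big(\xi'(s)-a(s,\xi(s)+\delta)\big)\,q_x(s,\xi(s)+\delta).$$

By (7), this is at least $-\alpha(s)|\delta|\,\|q_x\|_\infty$ for $\delta>0$, and at most $\alpha(s)|\delta|\,\|q_x\|_\infty$ for $\delta<0$. Integrate in $s$ and let $\delta\to0$ from each side. It follows that $q(s,\xi(s))$ is both nondecreasing and nonincreasing. □

## 3. Discrete approximation

### 3.1. The adjoint scheme

Fix $\lambda>0$. For $0<h\le1$ put $\Delta t=\lambda h$, $t_n=n\Delta t$ and $x_j=jh$, and define $N$ by $\bar t\in[t_N,t_{N+1})$. Grid values $v_j^n$ define a function $v_h$ that equals $v_j^n$ on $Q_j^n=[t_n,t_{n+1})\times[x_{j-1/2},x_{j+1/2})$. We write $\Delta^+v_j=v_{j+1}-v_j$.

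For $0\le n<N$, the adjoint scheme is

$$p_j^n=p_j^{n+1}+\lambda\sum_{k=1-K}^{K}a^n_{j-k+\frac12,k}\,\Delta^+p^{n+1}_{j-k}=\sum_{k=-K}^{K}B^n_{j,k}\,p^{n+1}_{j-k}, \tag{9}$$

where

$$B^n_{j,k}=\delta_{0,k}+\lambda\big(a^n_{j-k-\frac12,k+1}-a^n_{j-k+\frac12,k}\big) \tag{10}$$

and $a^n_{\cdot,k}=0$ unless $1-K\le k\le K$. In applications the $a^n_{j+1/2,k}$ are partial derivatives of a numerical flux, but this is not required.

Let $a_{k,h}$ equal $a^n_{j+1/2,k}$ on $Q_j^n$, and set

$$a_h=\sum_k a_{k,h},\qquad b_j^n=\sum_k a^n_{j-k+\frac12,k},\qquad\text{so that}\quad b_h(t,x)=\sum_k a_{k,h}(t,x-kh).$$

Inserting $p_i^{n+1}=1$ and $p_i^{n+1}=x_i$ in (9) gives

$$\sum_kB^n_{j,k}=1,\qquad \sum_kB^n_{j,k}\,(x_{j-k}-x_j)=\Delta t\,b_j^n. \tag{11}$$

**Assumption 1** *The following hold, with (a), (c) and (d) required for all small $h$ and all indices:*

- *(a) $\|a_{k,h}\|_\infty\le M_a$;*
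- *(b) $a_h\to a$ in $L^1_{loc}([0,\bar t]\times\mathbb R)$ as $h\to0$;*
- *(c) $\Delta^+b_j^n\le h\,\alpha_n$ for $n<N$, where $\alpha_n=\frac1{\Delta t}\int_{t_n}^{t_{n+1}}\alpha(s)\,ds$;*
- *(d) $B^n_{j,k}\ge0$ for $n<N$.*

Using the same $\alpha$ in (5) and (c) is no restriction, since $\alpha$ may be enlarged.

Given $(t,x)\in Q_j^m$ with $t\le\bar t$, define weights by $\mu_i^m=\delta_{i,j}$ and $\mu_i^{n+1}=\sum_kB^n_{i+k,k}\,\mu^n_{i+k}$ for $m\le n<N$. Equivalently, for every sequence $(\varphi_i)$,

$$\sum_i\mu_i^{n+1}\varphi_i=\sum_i\mu_i^n\sum_kB^n_{i,k}\,\varphi_{i-k}. \tag{12}$$

The weights vanish for $|x_i-x_j|>K\bar t/\lambda$. By (9), (11) and (d),

$$\mu_i^n\ge0,\qquad\sum_i\mu_i^n=1,\qquad p_h(t,x)=\sum_i\mu_i^N\,p_i^N. \tag{13}$$

### 3.2. A second moment estimate

Let $\rho=1+(\|a\|_\infty+K/\lambda)\,\bar t$. For a fixed $R>0$ put

$$I=[-R-\rho,R+\rho],\qquad \varepsilon_h=\big(h+\|a_h-a\|_{L^1((0,\bar t)\times I)}\big)^{1/2}. \tag{14}$$

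Then $h^{1/2}\le\varepsilon_h\to0$. Below, $C$ denotes constants that are independent of $h$ and of the points and indices considered.

**Lemma 1** *Let Assumption 1 hold, let $t\in[0,\bar t]$, and let $x=X(t,z)\in[-R,R]$. Then the weights belonging to $(t,x)$ satisfy*

$$\sum_i\mu_i^N\,\big(x_i-X(\bar t,z)\big)^2\le C\varepsilon_h^2. \tag{15}$$

**Proof** Write $\xi=X(\cdot,z)$. Fix $n<N$ and $i$ with $\mu_i^n\ne0$, and set $d(s)=x_i-\xi(s)$. Both $x_i$ and $\xi(s)$ lie in $I$. We claim that for a.a. $s\in(t_n,t_{n+1})$

$$\begin{aligned} d(s)\,\big(b_i^n-\xi'(s)\big)&=\int_{\xi(s)}^{x_i}\Big((b_i^n-b_h)+(b_h-a_h)+(a_h-a)+(a-\xi')\Big)(s,w)\,dw\\ &\le\alpha_n\,d(s)^2+Ch+\|(a_h-a)(s,\cdot)\|_{L^1(I)}+\alpha(s)\,d(s)^2. \end{aligned} \tag{16}$$

The four terms are estimated in order, for either orientation of the integral.

1. If $w$ lies in the cell of $x_l$, then $|x_i-x_l|\le2|x_i-w|$. Hence (c) gives $\operatorname{sgn}(x_i-w)\,(b_i^n-b_l^n)\le2\alpha_n|x_i-w|$, which integrates to $\alpha_nd(s)^2$.
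2. Shifting $a_{k,h}$ by $kh$ changes its integral over any interval by at most $2|k|hM_a$.
3. The interval of integration lies in $I$.
4. The last term is bounded by (7).

Now expand the square using (11). Since $d'=-\xi'$, and since $b_i^n$ and $\xi'$ are bounded,

$$\begin{aligned} \sum_kB^n_{i,k}\big(x_{i-k}-\xi(t_{n+1})\big)^2&\le d(t_{n+1})^2+2\Delta t\,b_i^n\,d(t_{n+1})+K^2h^2\\ &\le d(t_n)^2+2\int_{t_n}^{t_{n+1}}d(s)\,\big(b_i^n-\xi'(s)\big)\,ds+Ch^2. \end{aligned}$$

Insert (16), use $d(s)^2\le2d(t_n)^2+Ch^2$ and $\alpha_n\Delta t\le\|\alpha\|_1$, and sum against $\mu_i^n$. By (12), the moments $V_n=\sum_i\mu_i^n(x_i-\xi(t_n))^2$ satisfy

$$V_{n+1}\le(1+8\alpha_n\Delta t)\,V_n+2\|a_h-a\|_{L^1((t_n,t_{n+1})\times I)}+Ch^2.$$

At the starting level, $V_m=(x_j-\xi(t_m))^2\le Ch^2$. Iteration yields

$$V_N\le e^{8\|\alpha\|_1}\Big(2\|a_h-a\|_{L^1((0,\bar t)\times I)}+C(N+1)h^2\Big)\le C\varepsilon_h^2,$$

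because $Nh\le\bar t/\lambda$. As $|\xi(\bar t)-\xi(t_N)|\le Ch$, this proves (15). □

For Lipschitz end data we obtain the convergence statement of Theorem 6 in SSUM, with a rate. It is not needed in the sequel.

**Corollary 1** *Let Assumption 1 hold, let $p^{\bar t}$ be Lipschitz, and let the $p_j^N$ be its cell averages. Then $|p_h-p|\le C\|p^{\bar t}_x\|_\infty\,\varepsilon_h$ on $[0,\bar t]\times[-R,R]$.*

**Proof** Subtract (8) from (13), then apply the Cauchy–Schwarz inequality and (15). □

### 3.3. Convergence for discontinuous end data

We return to $a=f'(y)$ and the data (4). Let $y_h$ be a discrete state, not necessarily computed by the scheme whose adjoint is (9). Given approximate shock positions $\bar x_l^h$, put

$$y_l^\pm=y_h(\bar t,\bar x_l^h\pm h^{1/3}),\qquad \pi_l^h=\gamma(\bar x_l^h)\,\frac{\psi(y_l^+,y_d(\bar x_l^h))-\psi(y_l^-,y_d(\bar x_l^h))}{y_l^+-y_l^-}. \tag{17}$$

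Let $g_j=\gamma_j\,\psi_y(y_j^N,y_{d,j})$, where $\gamma_j$ and $y_{d,j}$ are cell averages, and let $\omega^r(x)=\min\{1,\max\{2-|x|/r,0\}\}$. For small $r>0$ the layers $|x-\bar x_l^h|\le2r$ are disjoint, and the corrected end data (61) of SSUM are

$$p_j^N=g_j+\sum_{l=1}^L\omega^r(x_j-\bar x_l^h)\,(\pi_l^h-g_j). \tag{18}$$

We need only the following information about $y_h$ and $\bar x_l^h$. Lemma 2 below derives it in the setting of SSUM.

**Assumption 2** *The functions $y_h(\bar t,\cdot)$ are uniformly bounded, $\bar x_l^h-\bar x_l=O(h^{1/2})$, and as $h\to0$*

$$y_l^\pm\to y(\bar t,\bar x_l\pm),\qquad y_h(\bar t,w_h)\to y(\bar t,w), \tag{19}$$

*the latter whenever $w_h\to w\notin\{\bar x_1,\dots,\bar x_L\}$ and $\gamma(w)\ne0$.*

From now on, $R$ in (14) is chosen so that $\operatorname{supp}\gamma\subset[-R+\rho,R-\rho]$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $r=r(h)>0$ satisfy*

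$$r(h)\to0,\qquad \varepsilon_h/r(h)\to0\qquad\text{as }h\to0. \tag{20}$$

*Let $p_h$ solve (9), (18), and let $p$ be the reversible solution of (3), (4). Then $p_h$ is uniformly bounded for small $h$, $p_h\to p$ at every point of $[0,\bar t]\times\mathbb R$, and*

$$\sup_{0\le t\le\bar t}\|p_h(t,\cdot)-p(t,\cdot)\|_{L^1(\mathbb R)}\to0.$$

*One piecewise constant function satisfying (20) is $r(h)=\sup_{h'\le2^{-\nu}}\varepsilon_{h'}^{1/2}$ for $2^{-\nu-1}<h\le2^{-\nu}$, $\nu\in\mathbb N$ large.*

**Proof** The last assertion follows from $\varepsilon_h\to0$ and $\varepsilon_h/r(h)\le\varepsilon_h^{1/2}$.

By (19), $\pi_l^h\to p^{\bar t}(\bar x_l)$. So the data (18) are uniformly bounded for small $h$, and by (13) so is $p_h$. For small $h$, (8) and (13) also show that $p$ and $p_h$ vanish for $|x|>R$.

Consider the uniformly bounded Borel functions

$$\eta_h(w)=\max\big\{|p_i^N-p^{\bar t}(w)|\;:\;|x_i-w|\le r/2\big\}.$$

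We claim that $\eta_h(w)\to0$ for every $w$.

- Let $w=\bar x_l$. Since $|\bar x_l^h-\bar x_l|\le C\varepsilon_h\le r/2$ for small $h$, every $p_i^N$ in the maximum equals $\pi_l^h$, which tends to $p^{\bar t}(w)$.
- Let $w$ be any other point. Since $r\to0$, every $p_i^N$ in the maximum equals $g_i$ for small $h$. These values tend to $p^{\bar t}(w)$, by (19) if $\gamma(w)\ne0$, and because $\gamma_i\to0$ otherwise.

Now take any $(t,x)\in[0,\bar t]\times[-R,R]$ and write $x=X(t,z)$. By (15) and Chebyshev's inequality, the nodes with $|x_i-X(\bar t,z)|>r/2$ carry total weight at most $C\varepsilon_h^2/r^2$. Hence (8) and (13) give

$$|p_h(t,x)-p(t,x)|\le\sum_i\mu_i^N\,\big|p_i^N-p^{\bar t}(X(\bar t,z))\big|\le\eta_h(X(\bar t,z))+C\,\frac{\varepsilon_h^2}{r^2}. \tag{21}$$

This proves convergence at every point.

Finally, integrate (21) using the substitution $x=X(t,z)$. Here $z\in I$ and $0\le X_z\le e^{\|\alpha\|_1}$, so

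$$\|p_h(t,\cdot)-p(t,\cdot)\|_{L^1(\mathbb R)}\le e^{\|\alpha\|_1}\int_I\eta_h(X(\bar t,z))\,dz+C\,\frac{\varepsilon_h^2}{r^2}.$$

The right-hand side does not depend on $t$, and it tends to zero by dominated convergence. □

It remains to check Assumption 2. The discrete states of Theorems 4 and 5 in SSUM satisfy a maximum principle, Kuznetsov's error estimate and a discrete one-sided Lipschitz condition. At time $\bar t$ these read

$$\|y_h(\bar t,\cdot)\|_\infty\le M,\qquad\|(y_h-y)(\bar t,\cdot)\|_1\le Mh^{1/2},\qquad\Delta^+y_j^N\le Mh. \tag{22}$$

SSUM take the $\bar x_l^h$ to be the midpoints of the $L$ regions in which $y_h(\bar t,\cdot)$ falls by order $h^{1/2}$ per cell. To make this precise, fix $c>0$ and call a maximal run of cells with $\Delta^+y_j^N\le-ch^{1/2}$ a *steep region*.

**Lemma 2** *Let (22) hold for small $h$.*

*(i) Assumption 2 holds for any positions with $\bar x_l^h-\bar x_l=O(h^{1/2})$.*

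*(ii) If $c$ is small enough, then for small $h$ an $O(h^{1/2})$-neighbourhood of each $\bar x_l$ contains a steep region. Hence, if there are exactly $L$ steep regions, as the construction in SSUM presupposes, their midpoints are admissible in (i).*

**Proof** We omit the argument $\bar t$.

(i) For $\delta>0$, the one-sided bound gives

$$\frac1\delta\int_x^{x+\delta}y_h-M(\delta+h)\le y_h(x)\le\frac1\delta\int_{x-\delta}^xy_h+M(\delta+h).$$

Take $\delta=h^{2/5}$. Replacing $y_h$ by $y$ in the two means changes them by at most $Mh^{1/10}$. For $x=w_h$, both means of $y$ tend to $y(w)$ by continuity. For $x=\bar x_l^h\pm h^{1/3}$, the interval $[x-\delta,x+\delta]$ eventually lies on the corresponding side of $\bar x_l$, so both means tend to $y(\bar x_l\pm)$.

(ii) Since $|y_h|\le M$, a steep region has length at most $2Mh^{1/2}/c$. Let $D=y(\bar x_l-)-y(\bar x_l+)>0$ and $\delta=4Mh^{1/2}/D$. By the $L^1$ bound, each of $(\bar x_l-\delta,\bar x_l)$ and $(\bar x_l,\bar x_l+\delta)$ contains a point where $|y_h-y|\le D/4$. For small $h$, $y_h$ therefore falls by at least $D/3$ between these two points, in at most $3\delta/h$ steps. One of these steps has $\Delta^+y_j^N\le-D^2h^{1/2}/(36M)$. So it suffices that $c\le D^2/(36M)$ for each of the $L$ shocks. □

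**Remark 1** *Theorem 1 and Lemma 2 contain Theorem 7 of SSUM. Parts (a)–(c) of Assumption 1 are their conditions (30)–(32), and (d) is their first sign condition. Their second sign condition, $C^n_{j,k}\ge0$, which makes (9) preserve monotone profiles, is not used. The upper bound on $u_x$ is a standing assumption there. Of their nondegeneracy hypotheses on $y$, we use only that the number of observed shocks is finite.*

**Remark 2** *Remark 5 of SSUM allows one to postulate the pointwise error estimate of Nessyahu and Tadmor (1992) in place of the last bound in (22). Theorem 1 covers this as well. For $y(\bar t,\cdot)$ piecewise $C^1$, an error $O(h^{1/3})$ at distance at least $h^{1/3}/2$ from the shocks gives (19) at once. A margin such as the factor $1/2$ is also needed in the original argument, because one of the points $\bar x_l^h\pm h^{1/3}$ lies within $h^{1/3}$ of the shock. The averaging in Lemma 2(i) is the interpolation idea of Nessyahu and Tadmor.*

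## 4. Application to standard finite difference schemes

Let $u\in L^1\cap BV$, and compute $y_h$ from the cell averages of $u$ by

$$y_j^{n+1}=y_j^n-\lambda\big(F^n_{j+\frac12}-F^n_{j-\frac12}\big),\qquad F^n_{j+\frac12}=F(y^n_{j+1-K},\dots,y^n_{j+K}), \tag{23}$$

where $F\in C^{1,1}_{loc}(\mathbb R^{2K})$ and $F(v,\dots,v)=f(v)$. Its adjoint is (9) with $a^n_{j+1/2,k}=\partial F^n_{j+1/2}/\partial y^n_{j+k}$.

If (23) is monotone on $[-\|u\|_\infty,\|u\|_\infty]$, then

$$\|y_h\|_\infty\le\|u\|_\infty,\qquad\sup_{t\le\bar t}\|(y_h-y)(t,\cdot)\|_1\le Ch^{1/2}, \tag{24}$$

see Crandall and Majda (1980) and Kuznetsov (1976).

**Corollary 2** *On this range, let (23) be monotone and let the partial derivatives of $F$ be nondecreasing in each argument. Assume that $\Delta^+y_j^n\le Mh$ for $n\le N$ and that $\bar x_l^h-\bar x_l=O(h^{1/2})$. Then the conclusions of Theorem 1 hold for $r(h)=h^\beta$ with any $0<\beta<1/4$. If in addition $\|y_h-y\|_{L^1((0,\bar t)\times\mathbb R)}=O(h)$, they hold for any $0<\beta<1/2$.*

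**Proof** Assumption 2 follows from (24) and Lemma 2(i), and (a) follows from (24). The $B^n_{j,k}$ are the partial derivatives $\partial y^{n+1}_{j-k}/\partial y_j^n$, which gives (d). The derivatives of $F$ are nondecreasing and Lipschitz, so $\Delta^+a^n_{j+1/2,k}\le Ch$, which gives (c).

Differentiating $F(v,\dots,v)=f(v)$ and using the same Lipschitz bound, we get

$$|a_h-a|(t,x)\le C\sum_{|k|\le K}|y_h(t,x+kh)-y(t,x)|.$$

Since $y(t,\cdot)$ has uniformly bounded variation, it follows that

$$\varepsilon_h^2\le C\big(h+\|y_h-y\|_{L^1((0,\bar t)\times\mathbb R)}\big). \tag{25}$$

This proves (b), and it gives (20) in both cases. □

The Engquist–Osher and modified Lax–Friedrichs schemes meet these hypotheses on (23) under suitable CFL conditions. For the one-sided bound, see Brenier and Osher (1988), Nessyahu and Tadmor (1992) and Ulbrich (2001).

**Remark 3** *Theorem 8 of SSUM treats the adjoint Engquist–Osher scheme when $y_h$ samples a stationary Riemann shock exactly. In that case $b_j^n=f'(y_j^n)$ is nonincreasing in $j$, the CFL condition gives (d), and (22) and (25) hold with $\varepsilon_h=O(h^{1/2})$. Theorem 1 thus recovers their range $1/3\le\beta<1/2$. SSUM also suggest that $r(h)=h^{1/3}$ should work in general. We do not prove this: (25) yields it only when the $L^1$ error of the state is $o(h^{2/3})$.*

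## References

Bianchini, S. and Gloyer, M. (2011) An estimate on the flow generated by monotone operators. *Comm. Partial Differential Equations* **36**, 777–796.

Bouchut, F. and James, F. (1998) One-dimensional transport equations with discontinuous coefficients. *Nonlinear Anal.* **32**, 891–933.

Brenier, Y. and Osher, S. (1988) The discrete one-sided Lipschitz condition for convex scalar conservation laws. *SIAM J. Numer. Anal.* **25**, 8–23.

Crandall, M.G. and Majda, A. (1980) Monotone difference approximations for scalar conservation laws. *Math. Comp.* **34**, 1–21.

Delarue, F. and Lagoutière, F. (2011) Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.* **199**, 229–268. arXiv:0712.3217.

Delarue, F., Lagoutière, F. and Vauchelet, N. (2017) Convergence order of upwind type schemes for transport equations with discontinuous coefficients. *J. Math. Pures Appl.* **108**, 918–951. arXiv:1602.05746.

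Delarue, F., Lagoutière, F. and Vauchelet, N. (2020) Convergence analysis of upwind type schemes for the aggregation equation with pointy potential. *Ann. H. Lebesgue* **3**, 217–260. arXiv:1709.09416.

Filippov, A.F. (1960) Differential equations with discontinuous right-hand side. *Mat. Sb.* **51**, 99–128.

Giles, M. and Ulbrich, S. (2010) Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2. *SIAM J. Numer. Anal.* **48**, 882–904 and 905–921.

Gosse, L. and James, F. (2000) Numerical approximations of one-dimensional linear conservation equations with discontinuous coefficients. *Math. Comp.* **69**, 987–1015.

Kuznetsov, N.N. (1976) The accuracy of certain approximate methods for the computation of weak solutions of a first order quasilinear equation. *Zh. Vychisl. Mat. i Mat. Fiz.* **16**, 1489–1502.

Nessyahu, H. and Tadmor, E. (1992) The convergence rate of approximate solutions for nonlinear scalar conservation laws. *SIAM J. Numer. Anal.* **29**, 1505–1519.

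Oleinik, O.A. (1963) Discontinuous solutions of non-linear differential equations. *Amer. Math. Soc. Transl. (2)* **26**, 95–172.

Schäfer Aguilar, P., Schmitt, J.M., Ulbrich, S. and Moos, M. (2019) On the numerical discretization of optimal control problems for conservation laws. *Control and Cybernetics* **48**(2).

Schäfer Aguilar, P. and Ulbrich, S. (preprint) Convergence of numerical adjoint schemes arising from optimal boundary control problems of hyperbolic conservation laws. Technische Universität Darmstadt.

Ulbrich, S. (2001) *Optimal control of nonlinear hyperbolic conservation laws with source terms.* Habilitation thesis, Technische Universität München.

Ulbrich, S. (2002) A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. *SIAM J. Control Optim.* **41**, 740–797.

Ulbrich, S. (2003) Adjoint-based derivative computations for the optimal control of discontinuous solutions of hyperbolic conservation laws. *Systems Control Lett.* **48**, 313–328.
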